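# Minimizing the worst-case search tree of a convex surrogate constraint, up to a polynomial, by semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Quadratic convex reformulations of binary quadratically constrained quadratic programs are usually selected by their bound at the root node. We select the surrogate constraint by the size of the whole search tree. Consider a problem with $n$ variables and an objective cutoff for which the semidefinite relaxation is feasible. For a convex surrogate $q$, let $T(q)$ be the largest number of nodes, over all variable-branching rules, that the constraint $q\le 0$ alone fails to prune. Let $T^*$ be the minimum of $T(q)$. We give a semidefinite program of polynomial size whose near-optimal solutions satisfy $T(q)\le (nT^*)^C$, where $C$ is a large absolute constant. Its value determines $\log(nT^*)$ within a constant factor and certifies a node bound before the search starts. The node bound remains valid when the solver uses further constraints, whereas the optimality statement concerns node relaxations without variable bounds. We also give instances on which every root-optimal reformulation of Zheng, Pan and Cui needs exponentially many nodes and ours needs polynomially many, under every variable-branching rule.

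**Keywords** Binary QCQP · Quadratic convex reformulation · Surrogate constraint · Branch-and-bound · Semidefinite programming

## 1 Introduction

We study the binary quadratically constrained quadratic program (QCQP)

$$
(P)\qquad \min\{f(x)\mid g_j(x)\le 0,\ j=1,\dots,J,\ x\in\{0,1\}^n\},
$$

where $f$ and the $g_j$ have degree at most two and need not be convex. Linear constraints and known valid quadratic inequalities are counted among the $g_j$.

A quadratic convex reformulation (QCR) uses the identities $x_i^2=x_i$ to obtain an equivalent problem with a convex continuous relaxation. That problem is then passed to a branch-and-bound (B&B) solver. The idea is due to Hammer and Rubin [13]. Billionnet and Elloumi [1] and Billionnet, Elloumi and Plateau [3] chose the parameters by semidefinite programming (SDP). Quadratic constraints were treated with additional product variables in [2] and compactly in [9].

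Zheng, Pan and Cui [23] showed that one additional convex constraint, a surrogate in the sense of Glover [11], suffices to attain the Lagrangian bound. Other work uses several diagonal perturbations [7] or facially reduced relaxations [15]. In all these methods the parameters are chosen for the strength of a relaxation bound.

### 1.1 Motivation and main contribution

The purpose of a strong bound is a small search tree. As Remark 1 of [23] observes, a reformulation that is best at the root need not be best at any other node. This leads to our question: can the surrogate be chosen once, before branching, so that the *tree* is nearly as small as possible?

A reformulation does not control the solver's branching rule, so we judge a surrogate by the guarantee it gives for all rules. Let $T(q)$ be the largest number of nodes that the single constraint $q\le0$ leaves unpruned in any variable-branching tree. Let $T^*$ be its minimum over convex surrogates. Precise definitions are in Sect. 2.1.

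The function $T$ is discontinuous in the multipliers and involves a maximum over exponentially many trees. Nevertheless, an SDP minimizes it up to a polynomial. Assuming that the semidefinite relaxation with the objective cutoff is feasible, we prove the following.

- **A node bound in advance.** Every feasible solution of an explicit SDP, with objective value $r$, gives a convex surrogate with $T(q)\le(n+1)\exp(r+1)$ (Theorem 1).
- **Optimality up to a polynomial.** The value of the SDP is $O(\log(nT^*))$. Hence its near-optimal solutions satisfy $T(q)\le(nT^*)^C$ for an absolute constant $C$ (Theorem 3). This is the main result.
- **Comparison with several constraints.** If $k$ convex surrogates and $m$ linear ones jointly have worst-case tree size $T$, then our single surrogate has $\log T(q)=O((k\log(2T)+m)\log n)$ (Theorem 4).
- **Failure of the root criterion.** There are instances with $T^*=O(n^2)$ on which every root-optimal QCR of [23] needs $2^{\Omega(n)}$ nodes, under every variable-branching rule (Proposition 1).

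The first and last statements allow the solver to impose $0\le x\le 1$ at every node. The two optimality statements compare against relaxations that consist only of the stated surrogates and the fixings. Section 4 shows that our characterization of tree size needs this restriction and, unless P = NP, also needs the worst case over rules.

To our knowledge, no earlier QCR method has an approximation guarantee for tree size. Searching a single ellipsoid is the enumeration scheme of Fincke and Pohst [8], developed for convex quadratic integer programs in [5]. Our upper bound adapts the exponential-sum method used to analyze that scheme for a fixed form and order [14]. For linear programs, tree-size bounds on random instances are proved in [6], and hardness results for the smallest tree in [10].

Our lower bound combines optimal design [16] with restricted invertibility [4,20,22]. It is related in spirit to the approximation of hereditary discrepancy by ellipsoid widths [17] and to the study of lattice cells in coordinate projections [18]. An additional difficulty here is that a constant-factor enlargement of an ellipsoid can change its tree exponentially. We must therefore find binary points in projections of the given ellipsoid itself. Lemma 2 makes this possible.

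Section 2 introduces the SDP and proves the node bound. Section 3 proves optimality. Section 4 gives examples, and Sect. 5 concludes.

**Notations** We assume $n\ge3$ and put $[n]=\{1,\dots,n\}$ and $\ell=\lceil\log_2 n\rceil$. For a quadratic function $p$, the symmetric matrix $A_p$ is defined by $p(x)=x^TA_px+\text{affine terms}$. We write $A\bullet B=\operatorname{tr}(AB)$. The inequality $\operatorname{diag}(A)\le c$ means that every diagonal entry is at most $c$, and $\operatorname{Diag}(t)$ is the diagonal matrix with diagonal $t$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $|\cdot|_1$ the $\ell_1$-norm.

## 2 An SDP approach to bounding the whole tree

### 2.1 Surrogates and their search trees

Fix a cutoff $\gamma$, for example the value of a heuristic solution, and put $g_0=f-\gamma$. A *surrogate* is a member of the cone

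$$
\mathcal Q=\Big\{\sum_{j=0}^J u_jg_j+\sum_{i=1}^n w_i(x_i^2-x_i)\ \Big|\ u\ge0,\ w\in\mathbb R^n\Big\}.
$$

Each surrogate is nonpositive at every feasible point of $(P)$ of value at most $\gamma$. If $\gamma$ is at least the optimal value, a convex surrogate can therefore be added to any QCR without losing an optimal solution. The surrogates of [23] have $u_0=0$. For $J=0$ and $u_0=1$ we recover the diagonal perturbations of [1,13].

A *node* is a pair $(S,b)$ with $S\subseteq[n]$ and $b\in\{0,1\}^S$. It is *open* for $q$ if

$$
q(x)\le0\quad\text{for some }x\in\mathbb R^n\text{ with }x_S=b .
$$

A *branching tree* starts at $S=\emptyset$ and splits each internal node on one free variable. The choice of variable may depend on the node in any way. Define

$$
T(q)=\max_{\text{branching trees}}\#\{\text{open nodes}\},\qquad
T^*=\min\{T(q)\mid q\in\mathcal Q,\ A_q\succeq0\}.
$$

A B&B method that branches on variables and includes $q\le0$ in its relaxations visits at most $2T(q)+1$ nodes. Ancestors of open nodes are open. By branching on the elements of a set $S$ in a fixed order, we obtain

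$$
\#\{b\in\{0,1\}^S\mid (S,b)\text{ is open}\}\le T(q)\qquad\text{for every }S\subseteq[n]. \tag{1}
$$

Let $\mathcal K_0$ be the set of pairs $(\bar x,X)$ with $\Sigma:=X-\bar x\bar x^T\succeq0$ and $X_{ii}=\bar x_i$ for all $i$. Such a pair satisfies $\bar x\in[0,1]^n$ and $\Sigma_{ii}\le1/4$. It defines a linear functional on quadratic functions by replacing $x$ with $\bar x$ and $xx^T$ with $X$:

$$
L(p)=p(\bar x)+A_p\bullet\Sigma. \tag{2}
$$

The standard semidefinite relaxation with cutoff is the compact convex set

$$
\mathcal K=\{(\bar x,X)\in\mathcal K_0\mid L(g_j)\le0,\ j=0,\dots,J\}.
$$

On $\mathcal K$ we have $L(q)\le0$ for all $q\in\mathcal Q$.

**Assumption 1** The set $\mathcal K$ is nonempty.

This holds whenever $(P)$ has a feasible point of value at most $\gamma$. By (2), it implies that the root is open for every convex surrogate, so $T^*\ge1$.

### 2.2 The root bound does not control the tree

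The continuous relaxation of a QCR in the family of [23] consists of the bounds $0\le x\le1$, one convex surrogate with $u_0=0$, and the constraints

$$
g_j(x)-\theta_j\sum_{i=1}^n(x_i^2-x_i)\le0,\qquad j=1,\dots,J, \tag{3}
$$

where $\theta_j$ is the least eigenvalue of $A_{g_j}$. We call the QCR *root-optimal* if its surrogate maximizes the root bound.

**Proposition 1** *For every $p\ge1$ there is an instance with $n=4p+2$ variables, three constraints and a linear objective such that $T^*\le(n+1)^2$, while every root-optimal QCR needs at least $2^{p/2}$ nodes under every variable-branching rule.*

*Proof* The variables are $z_1,z_2,y_1,\dots,y_{4p}$. Put $s_i=2y_i-1$ and

$$
\chi(y)=\sum_{i=1}^p(s_{4i-3}s_{4i-2}-s_{4i-1}s_{4i}).
$$

Minimize $-4z_1-z_2$ subject to

$$
g_{1,2}=\pm2\chi(y)+z_2+\sum_i y_i-\tfrac12\le0,\qquad g_3=2z_1+2z_2-z_2^2-1\le0 .
$$

The origin is the only feasible binary point, so the optimal value is $0$. From $(g_1+g_2)/2+g_3$ we obtain the surrogate

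$$
2z_1^2+2z_2^2+\|y\|^2-\tfrac32. \tag{4}
$$

Its open nodes fix at most one variable to $1$. Hence $T^*\le(n+1)^2$.

The surrogate $2z_1+z_2-1$ gives a root bound of at least $-2$. Now consider a convex surrogate with $u_0=0$ and $u_1+u_2>0$. Its average over the points $(z_1,z_2,y)=(0,0,0)$ and $(1,0,0)$ is negative, so it is negative at $(\frac12,0,0)$. The constraints (3) also hold strictly there, since $\theta_1=\theta_2=-4$ and $\theta_3=-1$. Increasing $z_1$ slightly shows that the root bound is below $-2$.

A root-optimal surrogate therefore has $u_1=u_2=0$. By convexity it has the form

$$
u_3(2z_1+z_2-1)+\sum_i w_i'(x_i^2-x_i),\qquad w'\ge0 .
$$

Take a node that is compatible with $z=(0,1)$ and fixes $d\le p/2$ of the $y_i$. Set $z=(0,1)$ and set the free $y_i$ to $\frac12$. This point satisfies the surrogate, the bounds, and (3) for $j=3$. For $j=1,2$, the left side of (3) is at most $\frac12+2d-\frac12(4p-d)\le0$. The node thus has bound at most $-1$ and must be split. Consequently the tree has at least $2^{p/2}$ nodes. □

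### 2.3 An SDP for choosing the surrogate

Let $\mathcal B$ be the set of tuples $(B,t)=(B,t^1,\dots,t^\ell)$, with $B\succ0$ and $t^h\in\mathbb R^n_+$, such that

$$
\operatorname{diag}(B^{-1})\le1,\qquad
\operatorname{diag}\big((B+\operatorname{Diag}(t^h))^{-1}\big)\le\frac1{12h},\quad h=1,\dots,\ell. \tag{5}
$$

Put $c(t)=\sum_{h=1}^\ell2^{1-h}|t^h|_1$. We choose the surrogate by solving

$$
(TS)\qquad \rho=\inf\{R+c(t)\mid q\in\mathcal Q,\ \ q+R\ge0\text{ on }\mathbb R^n,\ \ (A_q,t)\in\mathcal B\}.
$$

This is an SDP of polynomial size. Nonnegativity of $q+R$ is a linear matrix inequality of order $n+1$. The conditions $B\succ0$ and $\operatorname{diag}(B^{-1})\le v$ hold exactly when some $Z$ satisfies

$$
\begin{pmatrix}B&I\\ I&Z\end{pmatrix}\succeq0,\qquad \operatorname{diag}(Z)\le v .
$$

In particular, $\mathcal B$ is convex.

The first condition in (5) limits the width of the ellipsoid $\{q\le0\}$ in each coordinate direction. Width alone cannot determine the tree size: a ball of radius $\sqrt k$ about a vertex has width independent of $n$, yet contains at least $\binom nk$ binary points. The other conditions limit how often, along any path, a branching can be cheap in both directions.

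**Theorem 1** *If $(q,R,t)$ is feasible for $(TS)$, then $q$ is convex and*

$$
T(q)\le(n+1)\exp\big(R+c(t)+1\big).
$$

*Proof* Put $A=A_q\succ0$. For an ordering $i_1,\dots,i_n$ of the variables, define the pivots

$$
\beta_k=\min\{\delta^TA\delta\mid\delta_{i_1}=\dots=\delta_{i_{k-1}}=0,\ \delta_{i_k}=1\}.
$$

They are monotone in $A$, satisfy $\beta_k\ge1/(A^{-1})_{i_ki_k}$, and have product $\det A$.

Let $\beta_k^h$ be the pivots of $A+\operatorname{Diag}(t^h)$ for the same ordering. By (5), $\beta^h_k\ge\max\{\beta_k,12h\}$. If $\beta_k<4h$, then $\ln(\beta_k^h/\beta_k)>1$. Therefore

$$
\begin{aligned}
\#\{k\mid\beta_k<4h\}&\le\sum_k\ln\frac{\beta_k^h}{\beta_k}
=\ln\det\big(I+A^{-1}\operatorname{Diag}(t^h)\big)\\
&\le A^{-1}\bullet\operatorname{Diag}(t^h)\le|t^h|_1 .
\end{aligned}
$$

A pivot in $[4(h-1),4h)$ has $\exp(-\beta_k/4)\le2^{1-h}$. A pivot of at least $4\ell$ has $\exp(-\beta_k/4)\le1/n$. Thus, for every ordering,

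$$
\sum_k\exp(-\beta_k/4)\le c(t)+1. \tag{6}
$$

Now fix a branching tree, and let $\varphi(\nu)$ be the minimum of $q$ subject to the fixings of node $\nu$. Suppose that $\nu$ is split on $x_i$. Minimizing over the other free variables gives the function $\varphi(\nu)+\beta(x_i-\tau)^2$ for some $\tau$, where $\beta$ is the next pivot along the path. One of $\tau^2$ and $(1-\tau)^2$ is at least $1/4$. Hence the children $\nu_0,\nu_1$ satisfy

$$
\exp(-\varphi(\nu_0))+\exp(-\varphi(\nu_1))\le\exp(-\varphi(\nu))\big(1+\exp(-\beta/4)\big).
$$

Give a node of depth $d$ the weight

$$
\exp(-\varphi(\nu))\prod_{k\le d}\big(1+\exp(-\beta_k/4)\big)^{-1},
$$

using the pivots of its own path. The total weight at any depth is at most the weight of the root, which is at most $\exp(R)$. By (6), each open node has weight at least $\exp(-c(t)-1)$. Summing over the $n+1$ depths proves the theorem. □

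*Remark 1* Suppose the data are rational and some point of $\mathcal K$ has $L(g_j)\le-\varepsilon$ for all $j$, where $0<\varepsilon<1$. Then $(TS)$ can be solved to additive error $1$ in time polynomial in the input length and $\log(1/\varepsilon)$.

To see this, mix that point with the moments of the uniform distribution on $\{0,1\}^n$. This gives $L(g_j)\le-\varepsilon/2$ and $\Sigma\succeq\varepsilon'I$, with $\log(1/\varepsilon')$ polynomially bounded. By (2), every feasible solution satisfies $R\ge\varepsilon'\operatorname{tr}A_q+\varepsilon|u|_1/2$. So the solutions $(u,w,R,t)$ of value at most $5\ell n$ lie in a ball of singly exponential radius. They include a ball of inverse exponential radius near $q=13\ell\sum_i(x_i^2-x_i)$, $R=4\ell n$, $t=0$. The ellipsoid method therefore applies [12].

## 3 Tightness of the tree bound

We first express $\rho$ in terms of the relaxation $\mathcal K$. For $\Sigma\succeq0$ define

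$$
\Psi(\Sigma)=\inf\{B\bullet\Sigma+c(t)\mid(B,t)\in\mathcal B\}.
$$

**Theorem 2** *Under Assumption 1, $\rho=\sup\{\Psi(X-\bar x\bar x^T)\mid(\bar x,X)\in\mathcal K\}$.*

*Proof* If $(q,R,t)$ is feasible and $(\bar x,X)\in\mathcal K$, then $0\ge L(q)\ge-R+A_q\bullet\Sigma$. Hence $\rho\ge\sup\Psi$.

The function $B\bullet(X-\bar x\bar x^T)+c(t)$ is affine on the convex set $\mathcal B$. It is continuous and concave on the compact convex set $\mathcal K$. The minimax theorem [19] gives

$$
\sup_{\mathcal K}\Psi=\inf_{(B,t)\in\mathcal B}\big(R_B+c(t)\big),\qquad R_B=\max_{\mathcal K}B\bullet(X-\bar x\bar x^T).
$$

Fix $(B,t)\in\mathcal B$, let $(a,X^\circ)$ attain $R_B$, and put $p(x)=(x-a)^TB(x-a)$. First-order optimality gives $\max_{\mathcal K}L(p)=R_B$. This maximization is the SDP dual of

$$
\inf\{R\mid q\in\mathcal Q,\ q+R-p\ge0\text{ on }\mathbb R^n\}.
$$

The latter problem is strictly feasible: take $u>0$, then $w$ large, then $R$ large. So there is no duality gap [21].

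For each $\varepsilon>0$ we thus obtain $q\in\mathcal Q$ with $q\ge p-R_B-\varepsilon$. It follows that $A_q\succeq B$, so $(q,R_B+\varepsilon,t)$ is feasible for $(TS)$. Hence $\rho\le\sup\Psi$. □

We will show that a convex surrogate with a small tree forces $\Psi$ to be small on all of $\mathcal K$. We use the restricted invertibility theorem of Spielman and Srivastava [20], with its parameter set to $1/2$:

> **(RI)** A nonzero real matrix $U$ with $N$ columns has at least $\lfloor\|U\|_F^2/(4\|U\|^2)\rfloor$ columns whose Gram matrix is $\succeq\frac{\|U\|_F^2}{4N}I$.

The first lemma says that an ellipsoid can be made narrow by a small diagonal term, unless one of its large coordinate projections contains a ball.

**Lemma 1** *Let $M\succ0$, let $v>0$, and let $\mathcal N\subseteq\mathbb R^n$ be a subspace of codimension at most $m$. There are $s\in\mathbb R^n_+$ and $S\subseteq[n]$ such that*

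*(a) $\operatorname{diag}((M+\operatorname{Diag}(s))^{-1})\le v$;*

*(b) $v|s|_1\le10(|S|+m+1)$;*

*(c) for all $S'\subseteq S$ and $z\in\mathbb R^{S'}$, some $\delta\in\mathcal N$ has $\delta_{S'}=z$ and $\delta^TM\delta\le5\|z\|^2/v$.*

*Proof* Let $s$ minimize the coercive function $v|s|_1-\ln\det(M+\operatorname{Diag}(s))$ on $\mathbb R^n_+$. Let $e_i$ be the $i$th unit vector, and put $W=(M+\operatorname{Diag}(s))^{-1/2}$. The optimality conditions say that $\|We_i\|^2\le v$, with equality when $s_i>0$. This proves (a). Moreover,

$$
\sum_is_i(We_i)(We_i)^T\preceq I,
$$

and the trace of the left side is $d:=v|s|_1$. If $d\le10(m+1)$, take $S=\emptyset$.

Otherwise, let $p_i$ be the orthogonal projection of $We_i$ onto $W^{-1}\mathcal N$. Then $\sum_is_ip_ip_i^T\preceq I$, with trace at least $d-m>0.9d$. For a large integer $D$, let $U$ have $\lfloor Ds_i\rfloor$ copies of each $p_i$ as its columns. Then $\|U\|^2\le D$ and $\|U\|_F^2\ge0.8Dd$, and $U$ has at most $Dd/v$ columns.

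By (RI), at least $\lfloor d/5\rfloor$ columns have Gram matrix $\succeq(v/5)I$. They are linearly independent, so they correspond to distinct indices. Let $S$ be the set of these indices. Then (b) holds.

For (c), extend $z$ by zeros to $S$. The Gram bound gives a vector $\xi$ in the span of the $p_i$ with $p_i^T\xi=z_i$ for $i\in S$ and $\|\xi\|^2\le5\|z\|^2/v$. The vector $\delta=W\xi$ lies in $\mathcal N$. It satisfies $\delta_i=p_i^T\xi$ and $\delta^TM\delta\le\|\xi\|^2$. □

A ball in a projection produces many open nodes only if its center is close to a binary point. The next lemma finds such a center on a polynomial fraction of any prescribed set of coordinates. It assumes neither a feasible binary point nor any slack in $L(q)\le0$.

**Lemma 2** *Let $(\bar x,X)\in\mathcal K_0$ have $\Sigma\succ0$. Let $q$ be a quadratic function with $A_q\succ0$ and $L(q)\le0$. There are a matrix $M\succ0$ with $M\bullet\Sigma\le5/4$ and a subspace $\mathcal N$ of codimension at most $3$ with the following property. For every nonempty $S\subseteq[n]$ and every $\eta\in(0,1]$, there are $y\in\mathbb R^n$, $\omega\in(0,3]$ and $S'\subseteq S$ such that*

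*(a) $|S'|\ge\eta^2|S|/1100$;*

*(b) $\operatorname{dist}(y_i,\{0,1\})\le\eta/\omega$ for all $i\in S'$;*

*(c) $q(y+\delta)\le0$ whenever $\delta\in\mathcal N$ and $\delta^TM\delta\le1/(36\omega^2)$.*

*Proof* **Step 1: diagonalization.** Since $\Sigma\succ0$, the formula $\langle a,b\rangle=L(ab)$ defines an inner product on the $(n+1)$-dimensional space of affine functions. Diagonalize $q$ in an orthonormal basis $f_0,\dots,f_n$ of this space. At least $n$ coefficients are positive, because $A_q\succ0$. Their sum with the remaining coefficient is $L(q)\le0$. Hence

$$
q=-\lambda_0f_0^2+\sum_{j=1}^n\lambda_jf_j^2,\qquad\lambda_1\ge\dots\ge\lambda_n>0,\qquad\lambda_0\ge\sum_{j=1}^n\lambda_j .
$$

Define

$$
\Lambda=\operatorname{Diag}(\lambda_3,\dots,\lambda_n),\quad\mu=\operatorname{tr}\Lambda>0,\quad F=\sum_{j\ge3}\lambda_jf_j^2,\quad M=\frac{A_F}{\mu}+\frac In .
$$

By (2), $A_F\bullet\Sigma\le L(F)=\mu$, so $M\bullet\Sigma\le5/4$. Let $\mathcal N$ consist of the directions along which $f_0,f_1,f_2$ are constant.

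**Step 2: a random functional.** Let $\vartheta$ be uniform on the unit circle in $\mathbb R^2$. Independently, let $G\in\mathbb R^{n-2}$ be a centered Gaussian vector with covariance $I/4$. Define a linear functional $\Xi$ on affine functions by

$$
(\Xi(f_0),\dots,\Xi(f_n))=(1,\vartheta,G).
$$

We split coordinates in the basis $f_0,\dots,f_n$ into the same three blocks. The constant function $1$ has a unit coordinate vector, which we denote by $(o_0,o',o'')$.

Fix $i\in S$. The functions $x_i$ and $1-x_i$ have norm at most $1$. They are orthogonal, because $L(x_i-x_i^2)=0$. By Bessel's inequality, one of them, after normalization, is a unit function $a$ whose coordinates $(a_0,a',a'')$ satisfy $a_0^2\le1/2$. Then $|a_0|\le\|a'\|+\|a''\|$, so some $r\in[-1,1]$ satisfies

$$
a_0+r(\|a'\|+\|a''\|)=0. \tag{7}
$$

Choose unit vectors $d',d''$ with $a'=\|a'\|d'$ and $a''=\|a''\|d''$. Write $G=\tau d''+\zeta$ with $\zeta\perp d''$. Let $E_i$ be the event that the following all hold:

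1. $|d'^T\vartheta-r|\le\eta/2$;
2. $|\tau-r|\le\eta/2$ and $|\tau|\le1$;
3. $\zeta^T\Lambda\zeta\le\mu/2$, $\ |o''^T\zeta|\le1$, and $\tau\,d''^T\Lambda\zeta\le0$.

The variables $\vartheta,\tau,\zeta$ are independent. Condition 1 has probability at least $\eta/(2\pi)$. Condition 2 has probability at least $\eta/20$, since the density of $\tau$ exceeds $1/10$ on $[-1,1]$.

By Markov's inequality, the first two requirements of condition 3 fail with probability at most $1/2$ and $1/4$, respectively. Both are invariant under $\zeta\mapsto-\zeta$. Given $\tau$, condition 3 therefore has probability at least $1/8$. In total,

$$
\Pr(E_i)\ge\frac{\eta^2}{320\pi}\ge\frac{\eta^2}{1100}.
$$

Fix an outcome for which $S'=\{i\in S\mid E_i\text{ occurs}\}$ satisfies (a).

**Step 3: the center.** The set $S'$ is nonempty. Any one of its events gives

$$
G^T\Lambda G\le\lambda_3+\mu/2,\qquad|\Xi(1)|\le\sqrt3+1<3 .
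$$

Since $\lambda_0\ge\lambda_1+\lambda_2+\mu$ and $\lambda_3\le\lambda_2$, we obtain

$$
-\lambda_0+\lambda_1\vartheta_1^2+\lambda_2\vartheta_2^2+G^T\Lambda G\le-\mu/2. \tag{8}
$$

If $\Xi(1)=0$, the left side of (8) equals $\delta^TA_q\delta\ge0$ for $\delta_i=\Xi(x_i)$, a contradiction. We may therefore put $\omega=|\Xi(1)|$ and $y_i=\Xi(x_i)/\Xi(1)$. Every affine function $b$ then satisfies $b(y)=\Xi(b)/\Xi(1)$.

For $i\in S'$, equation (7) and conditions 1 and 2 give $|\Xi(a)|\le\eta$. Since $x_i$ and $1-x_i$ have norm at most $1$, this proves (b).

Finally, $q(y)\le-\mu/(2\omega^2)$ by (8), and $F(y)\le3\mu/(2\omega^2)$. For $\delta$ as in (c), the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
q(y+\delta)&=q(y)+F(y+\delta)-F(y)\\
&\le q(y)+2\sqrt{F(y)\,\delta^TA_F\delta}+\delta^TA_F\delta\\
&\le\frac{\mu}{\omega^2}\Big(-\frac12+\frac1{\sqrt6}+\frac1{36}\Big)<0 .
\end{aligned}
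$$

This proves (c). □

We can now prove the main result.

**Theorem 3** *Under Assumption 1,*

$$
\ln T^*-\ln(n+1)-1\ \le\ \rho\ \le\ 10^{10}\lceil\log_2(nT^*)\rceil .
$$

*Consequently, there is an absolute constant $C$ such that every feasible solution of $(TS)$ of value at most $\rho+1$ satisfies $T(q)\le(nT^*)^C$.*

*Proof* The left inequality follows from Theorem 1. The last assertion follows from Theorem 1 and the right inequality. To prove that inequality, take a convex surrogate $q$ with $T(q)=T^*$ and a point of $\mathcal K$. Put $H=\lceil\log_2(nT^*)\rceil$. By Theorem 2, it suffices to show that $\Psi(\Sigma)\le10^{10}H$.

**Step 1: removing degeneracy.** Let $L_0$ be expectation under the uniform distribution on $\{0,1\}^n$. For $0<\varepsilon\le1/2$, put

$$
L_\varepsilon=(1-\varepsilon)L+\varepsilon L_0,\qquad q_\varepsilon=q+\varepsilon\sum_i(x_i^2-x_i)-\varepsilon|L_0(q)| .
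$$

The functional $L_\varepsilon$ comes from a point of $\mathcal K_0$ with $\Sigma_\varepsilon\succeq\Sigma/2+\varepsilon I/4$. Hence $\Psi(\Sigma)\le2\Psi(\Sigma_\varepsilon)$. Also $L_\varepsilon(q_\varepsilon)\le0$ and $A_{q_\varepsilon}\succ0$.

On each node that is not open, $q$ has a positive minimum. There are finitely many nodes, and $q_\varepsilon\ge q-\varepsilon(n/4+|L_0(q)|)$. So $T(q_\varepsilon)\le T^*$ for small $\varepsilon$.

We now drop the subscript $\varepsilon$ and prove $\Psi(\Sigma)\le4\cdot10^9H$. Let $M$ and $\mathcal N$ be given by Lemma 2.

**Step 2: counting open nodes.** We claim that for every integer $k\ge1$ there is $s\ge0$ with

$$
\operatorname{diag}\big((M+\operatorname{Diag}(s))^{-1}\big)\le3000k,\qquad|s|_1\le4100\,(T^*)^{2/k}. \tag{9}
$$

Apply Lemma 1 with $v=3000k$ and $m=3$, and put $N=|S|$. Suppose first that $N>k$. Apply Lemma 2 to $S$ with $\eta=(k/N)^{1/4}$. After discarding indices, we may assume that

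$$
N':=|S'|=\big\lceil\sqrt{kN}/1100\big\rceil\le\sqrt{kN}.
$$

Let $b^0\in\{0,1\}^{S'}$ be a binary vector nearest to $y_{S'}$. Then $\|b^0-y_{S'}\|\le\eta\sqrt{N'}/\omega\le\sqrt k/\omega$.

If a binary vector $b$ differs from $b^0$ in at most $k$ places, then $\|b-y_{S'}\|\le4\sqrt k/\omega$, because $\omega\le3$. Lemma 1(c) gives $\delta\in\mathcal N$ with $(y+\delta)_{S'}=b$ and

$$
\delta^TM\delta\le\frac{5\cdot16k}{3000k\,\omega^2}<\frac1{36\omega^2}.
$$

By Lemma 2(c), the node $(S',b)$ is open. Now (1) yields

$$
T^*\ge\sum_{i\le k}\binom{N'}i\ge(N'/k)^k .
$$

Thus $N\le1100^2k\,(T^*)^{2/k}$. This inequality also holds when $N\le k$. Substituting it into Lemma 1(b) proves (9).

**Step 3: combining the scales.** For $h=1,\dots,\ell$, let $s^h$ be given by (9) with $k=\lceil4H/h\rceil$. Since $h\le\ell\le H$, we have $k\le5H/h$. Therefore

$$
\operatorname{diag}\big((M+\operatorname{Diag}(s^h))^{-1}\big)\le15000H/h,\qquad|s^h|_1\le4100\cdot2^{h/2}.
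$$

Put $\alpha=180000H$, $B=\alpha(M+\operatorname{Diag}(s^1))$ and $t^h=\alpha s^h$. Then $\operatorname{diag}(B^{-1})\le1/12$ and $B+\operatorname{Diag}(t^h)\succeq\alpha(M+\operatorname{Diag}(s^h))$. Hence (5) holds, and

$$
\Psi(\Sigma)\le B\bullet\Sigma+c(t)\le\alpha\Big(\frac54+\frac{4100\sqrt2}4+4100\sum_{h\ge1}2^{1-h/2}\Big)\le22000\,\alpha\le4\cdot10^9H .
$$

This completes the proof. □

*Remark 2* A family of instances satisfying Assumption 1 has convex surrogates with polynomial $T(q)$ if and only if $\rho=O(\log n)$. In that case $(TS)$ finds such surrogates.

The concluding section of [23] proposes adding valid quadratic inequalities. Theorems 2 and 3 measure their effect on the tree. They shrink $\mathcal K$, and $\log(nT^*)$ remains within a constant factor of $\log n+\sup_{\mathcal K}\Psi$. However many are used, the solver receives only one extra constraint.

The reformulation of [23] retains the constraints (3) alongside its surrogate. To cover such systems, call a node open for a system if one point of $\mathbb R^n$ satisfies its fixings and all constraints of the system. Define the worst-case tree size as before. Inequality (1) remains valid.

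**Theorem 4** *Let Assumption 1 hold. Suppose that a system of $k\ge1$ convex surrogates and $m$ affine surrogates has worst-case tree size $T$, and put $d=\lfloor\log_2T\rfloor+1$. Then*

$$
\rho\le(135\,kd+30\,m)\,\ell .
$$

*Proof* Fix a point of $\mathcal K$, and let $A_1,\dots,A_k$ be the matrices of the convex surrogates. By compactness, there is $\varepsilon>0$ with the following property: a node is open whenever some $x$ with $\|x-\bar x\|^2\le n$ satisfies its fixings and violates each constraint by at most $\varepsilon$. Put

$$
M=\frac In+\frac1k\sum_{j=1}^k\frac{A_j}{A_j\bullet\Sigma+\varepsilon},
$$

so that $M\bullet\Sigma\le5/4$. Let $\mathcal N$ be the orthogonal complement of the $k+m$ constraint gradients at $\bar x$. Apply Lemma 1 with $v=5kd$.

Suppose that $S$ has a subset $S'$ of size $d$. For each $b\in\{0,1\}^{S'}$ we have $\|b-\bar x_{S'}\|^2\le d$. So some $\delta\in\mathcal N$ has $(\bar x+\delta)_{S'}=b$ and $\delta^TM\delta\le1/k$. It follows that $\|\delta\|^2\le n$ and $\delta^TA_j\delta\le A_j\bullet\Sigma+\varepsilon$. By (2), every constraint has value at most $\varepsilon$ at $\bar x+\delta$. All $2^d>T$ nodes $(S',b)$ are therefore open, contradicting (1).

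Hence $|S|\le d-1$, and $v|s|_1\le10(d+k+m)$. The matrix $B=12\ell v(M+\operatorname{Diag}(s))$ satisfies (5) with $t=0$. Thus

$$
\Psi(\Sigma)\le12\ell\Big(\frac{25}4kd+\frac52(d+k+m)\Big)\le(135\,kd+30\,m)\,\ell .
$$

Theorem 2 completes the proof. □

## 4 Examples

The first example completes the comparison with the root criterion. The other two explain the conventions in the definition of $T^*$.

*Example 1* In the instances of Proposition 1, multiply (4) by $12\ell$. The result is feasible for $(TS)$ with $R=18\ell$ and $t=0$. By Theorem 1, every solution of $(TS)$ within $1$ of the optimum gives $n^{O(1)}$ nodes under every variable-branching rule. Every root-optimal QCR needs at least $2^{(n-2)/8}$ nodes.

*Example 2* If variable bounds are imposed at every node, $\rho$ no longer gives a lower bound on the tree size. Let $p=2^r$. Take variables $z_b$ for $b\in\{0,1\}^r$ and $y_a$ for nonzero $a\in\{0,1\}^r$. Let the objective and the cutoff be zero, and impose

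$$
\Big(\sum_bz_b-1\Big)^2+\sum_a\Big(y_a-\sum_b(a^Tb\bmod2)\,z_b\Big)^2\le0 .
$$

Together with the bounds, this defines a simplex with $p$ binary vertices. A node meeting the simplex meets it in a face, and so contains a vertex. At most $(n+1)p$ nodes therefore survive in any tree.

Under the uniform distribution on these vertices, $y$ has covariance $I/4$. For any $B$ satisfying (5), the Schur complement gives

$$
B\bullet\Sigma\ge\tfrac14\operatorname{tr}\big(((B^{-1})_{yy})^{-1}\big)\ge(p-1)/4 .
$$

Thus $\rho\ge(n-1)/8$ by Theorem 2.

*Example 3* Suppose the worst branching rule is replaced by the best one, with the search continued until every open leaf fixes all variables. Unless P = NP, the resulting minimum tree size cannot be estimated up to a polynomial in polynomial time.

Take a Partition instance with positive integers $a_1,\dots,a_r$, none exceeding the sum of the others. Impose

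$$
\Big(\sum_{i=1}^ra_i(2x_i-1)\Big)^2\le\tfrac12,
$$

add $r^2$ unused binary variables, and let the objective and cutoff be zero. The $a_i$ are the side lengths of a closed polygon, so there are unit vectors $v_i$ with $\sum_ia_iv_i=0$. Taking $\bar x_i=1/2$ and $\Sigma_{ij}=v_i^Tv_j/4$, with the unused variables at zero, verifies Assumption 1.

If no partition exists, branching on $x_1,\dots,x_r$ leaves fewer than $2^{r+1}$ open nodes. If a partition exists, every surrogate and every completed search leave at least $2^{r^2}$ open nodes. An estimate within a polynomial would distinguish the two cases for large $r$.

## 5 Concluding remarks

We have shown that a convex surrogate can be chosen for the whole search tree by one SDP. When the semidefinite relaxation with cutoff is feasible, the resulting surrogate has a worst-case tree within a polynomial of the best attainable by any single convex surrogate. The SDP also supplies a node bound that holds for every variable-branching rule and for every stronger node relaxation.

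The upper bound in Theorem 1 has small explicit constants. The constant in Theorem 3 is very large and has not been optimized, and we make no claim about computational performance. The optimality guarantee does not cover competitors that impose all variable bounds at every node or that choose their own branching rule. Examples 2 and 3 show that our characterization of tree size does not extend to those settings. They do not rule out finding a nearly optimal surrogate there by other means.
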